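# A Short Convergence Proof for Structured Quasi-Newton Methods with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Jiang, Lin, Wen and Yuan proposed a regularized quasi-Newton method on the Stiefel manifold and established its global and q-superlinear convergence. We give short, self-contained proofs of both results, treating quadratic and cubic regularization together. Global convergence follows from one scalar inequality. For the local rate, we bound the trial step through the quadratic growth of the objective, which removes the exponential map and every estimate on the Hessian of the model. Under the original hypotheses and for any subproblem solver, convergence is q-superlinear if and only if the trial steps tend to zero. This property is used without proof in the original analysis. We verify it for the modified conjugate gradient solver with any positive curvature threshold, and we show that it can fail when the threshold is zero.

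**Key words.** orthogonality constraints, quasi-Newton method, adaptive regularization, quadratic growth, superlinear convergence.

## 1. Introduction

This paper concerns the problem

$$
\min_{X\in\mathbb C^{n\times p}} f(X)\quad\text{s.t.}\quad X^*X=I_p, \tag{1.1}
$$

where $f$ is real valued and differentiable in the real sense. The structured quasi-Newton method of Hu, Jiang, Lin, Wen and Yuan [8] replaces $f$ by a regularized Euclidean quadratic model, retains the constraint, and adjusts the regularization by a ratio test. Its main convergence result has two parts: the Riemannian gradients tend to zero [8, Theorem 3], and convergence to a nondegenerate minimizer is q-superlinear under a Dennis–Moré condition [8, Theorem 6]. Our numbering of [8] refers to its arXiv version.

The method descends from the regularized Newton methods in [11, 9], and so does its analysis. The global proof in [8] refers the quadratic case to a chain of lemmas in [9] and the cubic case to [11, Theorem 4.9]. The local proof rests on showing that the trial step is at most a constant times the gradient norm. To this end, [8, Lemma 5] represents the trial point by the exponential map and compares the chord with the tangent vector as in [3, Appendix B]. It then bounds the Riemannian Hessian of the model from below along that vector and expands the pulled-back model. Three further results, Proposition 5.5.4 and Lemmas 7.4.8 and 7.4.9 of [1], complete the argument. We know of no later simplification of these proofs.

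### 1.1. Our contribution

We work only with function values and gradients in the ambient space.

- **Global convergence.** The model decrease is bounded by a negative power of the regularization parameter. This excludes an endless run of rejected steps, and [8, Theorem 3] follows for both regularizations at once.
- **Local convergence.** A short trial step that decreases the model can increase $f$ only by a negligible multiple of its squared length. Quadratic growth of $f$ then gives the step bound in a single line, (3.8). This line replaces the geometric part of [8, Lemma 5]. It needs neither approximate stationarity of the trial point nor a bound on the quasi-Newton operators or the regularization parameters.
- **Scope of the local theorem.** The proof of [8, Lemma 5] takes for granted that all trial steps, including rejected ones, tend to zero. We prove this for the solver used in [8] whenever its curvature threshold $\epsilon$ is positive. The property is also necessary for q-superlinear convergence, so our theorem covers every run for which the conclusion of [8, Theorem 6] is true. An example shows that the conclusion can fail for an arbitrary solver, and for $\epsilon=0$.

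Several ingredients are classical. The ratio estimate is the usual one for adaptive regularization [5, 9, 8]. The last step of the local proof is the argument of Dennis and Moré [7] and of Dembo, Eisenstat and Steihaug [6], and it also ends the proof in [8]. Lemma 3.5 is standard and is proved here for completeness. Bounding a descent step by the current error is a familiar device in Euclidean quasi-Newton theory; see, e.g., [4]. Growth conditions and error bounds underlie the analyses of regularized Newton methods in [12, 10]. Rebjock and Boumal [10] also use a vanishing-step hypothesis, and they show that exact trust-region solves can escape from non-isolated minimizers. Our simplification comes from applying the growth argument to the trial point before it is known to be accepted.

### 1.2. Organization

Section 2 recalls the method, and section 3 contains the convergence proofs. Section 4 carries the global proof over to the eigenvalue variant in [8]. Section 5 gives the counterexample, on which no proof depends.

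### 1.3. Notation

We regard $\mathbb C^{n\times p}$ as a real Euclidean space with $\langle U,V\rangle=\Re\operatorname{tr}(U^*V)$. The symbol $\|\cdot\|$ denotes the Frobenius norm and the operator norm it induces. The feasible set of (1.1) is $\mathrm{St}(n,p)$. With $\operatorname{sym}(A)=(A+A^*)/2$, the orthogonal projection onto its tangent space at $X$ is $P_X(U)=U-X\operatorname{sym}(X^*U)$. The Riemannian gradient and Hessian are [2]

$$
\operatorname{grad}f(X)=P_X(\nabla f(X)),\qquad
\operatorname{Hess}f(X)[\xi]=P_X\big(\nabla^2f(X)[\xi]-\xi\operatorname{sym}(X^*\nabla f(X))\big). \tag{1.2}
$$

A sequence $X^k\to X_*$ converges q-superlinearly if $\|X^{k+1}-X_*\|=o(\|X^k-X_*\|)$. The geodesic distance used in [8] is locally equivalent to the Frobenius distance, so it defines the same notion.

## 2. The structured quasi-Newton approach

### 2.1. Subproblem and algorithm

At $X^k\in\mathrm{St}(n,p)$, the model is

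$$
m_k(X)=\langle\nabla f(X^k),X-X^k\rangle+\frac12\langle\mathcal B^k[X-X^k],X-X^k\rangle+\frac{\tau_k}{\nu}\|X-X^k\|^\nu. \tag{2.1}
$$

The choices $\nu=2$ and $\nu=3$ give the quadratic and cubic regularizations of [8]. The self-adjoint operator $\mathcal B^k$ approximates $\nabla^2f(X^k)$. In [8] it combines the cheap part of the Hessian with a limited-memory update of a freely chosen approximation to the expensive part. Its construction plays no role in the analysis.

**Algorithm 1** ([8, Algorithm 1], without subspace refinement, as in the theorems of [8]). Choose $X^0\in\mathrm{St}(n,p)$, $\tau_0>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_0<1<\gamma_1\le\gamma_2$. For $k=0,1,\dots$:

1. Stop if $g_k:=\operatorname{grad}f(X^k)$ is zero.
2. Compute a trial point $Z^k$ by approximately minimizing $m_k$ on $\mathrm{St}(n,p)$.
3. Set $r_k=(f(Z^k)-f(X^k))/m_k(Z^k)$.
4. If $r_k\ge\eta_1$, set $X^{k+1}=Z^k$. Otherwise set $X^{k+1}=X^k$.
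5. Choose $\tau_{k+1}$ in $(0,\gamma_0\tau_k]$ if $r_k\ge\eta_2$, in $[\tau_k,\gamma_1\tau_k]$ if $\eta_1\le r_k<\eta_2$, and in $[\gamma_1\tau_k,\gamma_2\tau_k]$ otherwise.

Iteration $k$ is *successful* if $r_k\ge\eta_1$ and *very successful* if $r_k\ge\eta_2$. The *trial step* is $\Delta^k=Z^k-X^k$.

### 2.2. The modified CG method

In [8], step 2 is performed by [9, Algorithm 2]. It applies the conjugate gradient (CG) method, started at zero, to

$$
\operatorname{Hess}m_k(X^k)[\xi]=-g_k
$$

for at most $N$ iterations, where $N$ does not depend on $k$. Let $p_j$ be the CG directions and let $\pi_j=\langle p_j,\operatorname{Hess}m_k(X^k)[p_j]\rangle$. The method stops early if the residual is small or if $\pi_j\le\epsilon\|p_j\|^2$. Its output $\xi_k$ is the current CG iterate, with two exceptions:

- If $\pi_0\le\epsilon\|p_0\|^2$, then $\xi_k=-g_k$.
- If it stops with $j>0$ and $\pi_j\le-\epsilon\|p_j\|^2$, then $\langle g_k,p_j\rangle p_j/\pi_j$ is added to the iterate.

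The trial point is $Z^k=R_{X^k}(\alpha_k\xi_k)$. Here $R$ is a retraction, so $R_X(\xi)$ is jointly continuous and $R_X(0)=X$. The step size $\alpha_k\in(0,1]$ is found by backtracking until $m_k(Z^k)\le\rho\alpha_k\langle g_k,\xi_k\rangle$, for a fixed $\rho\in(0,1)$.

The listing in [9] permits $\epsilon\ge0$, but the descent constant in [9, Lemma 7] is positive only for $\epsilon>0$. We need just one property of this solver.

**Lemma 2.1.** *Let the trial points be computed by the modified CG method with $\epsilon>0$. If $X^k\to X_*$ and $g_k\to0$, then $\Delta^k\to0$.*

*Proof.* By conjugacy of the directions, the $j$th CG increment is $-\langle g_k,p_j\rangle p_j/\pi_j$. Hence $\xi_k$ is either $-g_k$ or a sum of at most $N$ vectors $\pm\langle g_k,p_j\rangle p_j/\pi_j$ with $|\pi_j|\ge\epsilon\|p_j\|^2$. Each of these has norm at most $\|g_k\|/\epsilon$. Thus $\xi_k\to0$, and $Z^k\to R_{X_*}(0)=X_*$. ∎

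## 3. Convergence analysis

We use the inexact conditions of [8]. For a constant $c>0$, they read

$$
m_k(Z^k)\le-c\|g_k\|^2, \tag{3.1}
$$

$$
\|\operatorname{grad}m_k(Z^k)\|\le\min\{1,\|g_k\|\}\,\|g_k\|. \tag{3.2}
$$

As long as the algorithm has not stopped, (3.1) gives $m_k(Z^k)<0$, and hence $\Delta^k\ne0$.

### 3.1. Global convergence

**Assumption 3.1.**

- (A1) $\nabla f$ is $L_f$-Lipschitz on the convex hull of $\mathrm{St}(n,p)$.
- (A2) $\|\mathcal B^k\|\le\kappa_H$ for some $\kappa_H>0$ and all $k$.

**Theorem 3.2.** *Under (A1), (A2) and (3.1), either $g_k=0$ for some $k$, or $g_k\to0$.*

*Proof.* Suppose that no $g_k$ is zero. Put $K=\max_{\mathrm{St}(n,p)}\|\nabla f\|+\kappa_H\sqrt p$. Since $\|\Delta^k\|\le2\sqrt p$,

$$
c\|g_k\|^2\le-m_k(Z^k)\le\max_{t\ge0}\Big(Kt-\frac{\tau_k}{\nu}t^\nu\Big)\le K\Big(\frac K{\tau_k}\Big)^{1/(\nu-1)}. \tag{3.3}
$$

If all iterations from some index on were unsuccessful, then $g_k$ would stay fixed while $\tau_k\to\infty$, contrary to (3.3). So infinitely many iterations are successful. Each of them lowers $f$ by at least $\eta_1c\|g_k\|^2$, and $f$ is bounded below on $\mathrm{St}(n,p)$. Therefore $g_k\to0$ along the successful indices. Finally, every $g_k$ equals $g_j$, where $j$ is the first successful index with $j\ge k$. ∎

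**Remark 3.3.** For $\nu=2$, the constant $c$ may be replaced by $c/(1+\tau_k)$, which is the order of decrease given by a gradient step. Indeed, (A1) and (A2) yield

$$
f(Z^k)-f(X^k)\le m_k(Z^k)+\tfrac12(L_f+\kappa_H-\tau_k)\|\Delta^k\|^2.
$$

So $r_k\ge1$ whenever $\tau_k\ge L_f+\kappa_H$. By induction $\tau_k\le\max\{\tau_0,\gamma_2(L_f+\kappa_H)\}$, and (3.1) holds with a smaller constant.

### 3.2. Local convergence

We now consider an infinite run, so that $g_k\ne0$ for all $k$. The hypotheses are those of [8]. In particular, (A2) is not assumed.

**Assumption 3.4.**

- (B1) $X^k\to X_*$ and $\operatorname{grad}f(X_*)=0$.
- (B2) $\nabla^2f$ is continuous on the convex hull of $\mathrm{St}(n,p)$.
- (B3) $\operatorname{Hess}f(X_*)$ is positive definite.
- (B4) $\|(\mathcal B^k-\nabla^2f(X^k))[\Delta^k]\|=o(\|\Delta^k\|)$.

Write $e_k=\|X^k-X_*\|$. The first lemma is the standard description of a function near a nondegenerate minimizer.

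**Lemma 3.5.** *Under (B1)–(B3), there are $a,b>0$ such that, for all $X\in\mathrm{St}(n,p)$ near $X_*$ and $E=X-X_*$,*

$$
a\|E\|^2\le f(X)-f(X_*)\le b\|E\|^2, \tag{3.4}
$$

$$
a\|E\|\le\|\operatorname{grad}f(X)\|\le b\|E\|. \tag{3.5}
$$

*Proof.* Stationarity means that $\nabla f(X_*)=X_*\Lambda$ with $\Lambda$ Hermitian. Let $\mathcal L[U]=\nabla^2f(X_*)[U]-U\Lambda$. Feasibility of $X$ gives $\operatorname{sym}(X_*^*E)=-\frac12E^*E$. Consequently

$$
\xi:=P_{X_*}(E)=E+O(\|E\|^2),\qquad \langle\nabla f(X_*),E\rangle=-\tfrac12\langle E\Lambda,E\rangle.
$$

Taylor's theorem, the identity $P_X(X\Lambda)=0$ and (1.2) now give

$$
\begin{aligned}
f(X)-f(X_*)&=\tfrac12\langle\mathcal L[E],E\rangle+o(\|E\|^2)=\tfrac12\langle\operatorname{Hess}f(X_*)[\xi],\xi\rangle+o(\|E\|^2),\\
\operatorname{grad}f(X)&=P_X(\nabla f(X)-X\Lambda)=P_X(\mathcal L[E])+o(\|E\|)=\operatorname{Hess}f(X_*)[\xi]+o(\|E\|).
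\end{aligned}
$$

Both claims follow from (B3). ∎

Next we compare $f$ with its model. Suppose that $\Delta^k\to0$. By (B4) and the uniform continuity of $\nabla^2f$ on the convex hull, there are nonnegative numbers $\omega_k\to0$ with

$$
\|\nabla f(X^k+t\Delta^k)-\nabla f(X^k)-t\mathcal B^k[\Delta^k]\|\le\omega_k\|\Delta^k\|,\qquad0\le t\le1. \tag{3.6}
$$

Take the inner product with $\Delta^k$ and integrate over $t$. Since the regularization term is nonnegative, we obtain

$$
f(Z^k)-f(X^k)\le m_k(Z^k)+\omega_k\|\Delta^k\|^2. \tag{3.7}
$$

**Lemma 3.6.** *Suppose that (B1)–(B4) and (3.1) hold and that $\Delta^k\to0$. Then $\|\Delta^k\|=O(e_k)$, and iteration $k$ is very successful for all large $k$.*

*Proof.* Both $X^k$ and $Z^k$ tend to $X_*$, and $m_k(Z^k)<0$. For large $k$, (3.4) and (3.7) therefore give

$$
a\|Z^k-X_*\|^2\le f(Z^k)-f(X_*)\le be_k^2+\omega_k\|\Delta^k\|^2. \tag{3.8}
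$$

Hence $\|\Delta^k\|\le e_k+\|Z^k-X_*\|=O(e_k)+o(\|\Delta^k\|)$, so $\|\Delta^k\|=O(e_k)$. By (3.7), (3.1) and (3.5),

$$
1-r_k=\frac{f(Z^k)-f(X^k)-m_k(Z^k)}{-m_k(Z^k)}\le\frac{\omega_k\|\Delta^k\|^2}{c\,a^2e_k^2}\longrightarrow0.
$$

Thus $r_k\ge\eta_2$ for large $k$. ∎

**Theorem 3.7.** *Suppose that (B1)–(B4), (3.1) and (3.2) hold, with $\nu=2$ or $\nu=3$.*

1. *However the trial points are computed, $X^k\to X_*$ q-superlinearly if and only if $\Delta^k\to0$.*
2. *If they are computed by the modified CG method with $\epsilon>0$, then $X^k\to X_*$ q-superlinearly.*

*Proof.* Let $\Delta^k\to0$. By Lemma 3.6, for large $k$ we have $X^{k+1}=Z^k$ and $\tau_{k+1}\le\gamma_0\tau_k$, so $\tau_k\to0$. Setting $t=1$ in (3.6) gives

$$
\|\nabla f(Z^k)-\nabla m_k(Z^k)\|\le\omega_k\|\Delta^k\|+\tau_k\|\Delta^k\|^{\nu-1}=o(e_k).
$$

Apply the projection $P_{Z^k}$ to this difference and use (3.2) and (3.5):

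$$
a\,e_{k+1}\le\|\operatorname{grad}f(Z^k)\|\le\|g_k\|^2+o(e_k)=o(e_k).
$$

Conversely, let the convergence be q-superlinear. Since $g_k\ne0$, we have $e_k>0$, and so $e_{k+1}<e_k$ for large $k$. These iterations must be successful, whence $\Delta^k=X^{k+1}-X^k\to0$. This proves part 1.

Part 2 follows from part 1 and Lemma 2.1, because (B1) and (B2) imply $g_k\to0$. ∎

## 4. Linear eigenvalue problem

Section 4 of [8] treats $f(X)=\frac12\operatorname{tr}(X^\top CX)$ on the real Stiefel manifold, where $C=A+B$ with $A$ and $B$ symmetric. Here $g_k=(I_n-X^k(X^k)^\top)CX^k$. The model, normalized to vanish at $X^k$, is

$$
m_k(X)=\frac12\langle C^k,D\rangle+\frac{\tau_k}4\|D\|^2,\qquad D=XX^\top-X^k(X^k)^\top. \tag{4.1}
$$

In this formula $C^k=A+BO(O^\top BO)^\dagger O^\top B$, where the columns of $O$ form an orthonormal basis of the range of $[X^{k-1},X^k]$. The matrix $C^k$ does not depend on the choice of basis. The argument of section 3.1 also gives [8, Theorem 7].

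**Theorem 4.1.** *If Algorithm 1 uses the model (4.1) and (3.1) holds, then either $g_k=0$ for some $k$, or $g_k\to0$.*

*Proof.* Suppose that no $g_k$ is zero. Completing the square in (4.1) gives $c\|g_k\|^2\le\langle C^k,C^k\rangle/(4\tau_k)$. In an endless run of unsuccessful iterations, $g_k$ and $C^k$ would eventually be constant while $\tau_k\to\infty$, which is impossible. So infinitely many iterations are successful, and the proof ends as for Theorem 3.2. ∎

## 5. An example with long rejected steps

We show that (A1), (A2), (B1)–(B4), (3.1) and (3.2) alone do not force $\Delta^k\to0$. Some information on the solver, such as Lemma 2.1, is therefore needed in any proof of the local theorem.

Let $n=p=1$, so that the feasible set is the unit circle, and put

$$
f(z)=u-u^2+u^3,\qquad u=1-\Re z.
$$

Then $F(\varphi):=f(e^{i\varphi})=\varphi^2/2+O(\varphi^4)$, so $X_*=1$ is a nondegenerate minimizer. Take $\nu=2$, $\mathcal B^k=\nabla^2f(X^k)$, $\tau_0=\gamma_0=1/2$, $\gamma_1=\gamma_2=2$ and $c=1/4$.

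Write $X^k=e^{i\varphi}$ with $\varphi\ne0$ small, so that $\|g_k\|=|\varphi|+O(|\varphi|^3)$. For fixed $\tau_k$, the function $m_k(e^{it}X^k)$ is analytic in $(\varphi,t)$ and is unchanged when both variables change sign. It differs from $F(\varphi+t)-F(\varphi)+\tau_kt^2/2$ by $O(|t|^3)$. Hence

$$
m_k(e^{it}X^k)=\varphi t+\frac{1+\tau_k}2t^2+(\text{terms of degree at least }4). \tag{5.1}
$$

*Even $k$, with $\tau_k=1/2$.* Take $Z^k=e^{it}X^k$, where $t=-2\varphi/3+O(|\varphi|^3)$ is the Newton step for (5.1). Then

$$
m_k(Z^k)=-\varphi^2/3+O(\varphi^4),\qquad\|\operatorname{grad}m_k(Z^k)\|=O(|\varphi|^3),\qquad r_k=4/3+O(\varphi^2).
$$

So (3.1) and (3.2) hold, and the iteration is very successful. The new angle is $\varphi/3+O(|\varphi|^3)\ne0$. Set $\tau_{k+1}=1/4$.

*Odd $k$, with $\tau_k=1/4$.* Let $Z^k$ be a global minimizer of $m_k$ on the circle, so that (3.2) holds. As $\varphi\to0$, the model converges uniformly to $\frac54u-u^2$. The unique minimizer of this limit is $z=-1$, with value $-3/2$. For small $\varphi$, therefore, $Z^k$ is near $-1$ and $m_k(Z^k)\le-1$, which gives (3.1). Since $f(-1)=6$, the trial point is rejected, and $\tau_{k+1}=1/2$.

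If the initial angle is small enough, this pattern repeats forever. All the listed hypotheses hold, but $e_{k+1}=e_k>0$ for odd $k$, and $e_{k+1}/e_k\to1/3$ along even $k$.

The modified CG method with $\epsilon=0$ can produce the same run. Use $R_X(itX)=e^{it}X$, initial step size $1$ and $\rho=1/4$. On a one-dimensional tangent space with positive model curvature, CG returns the Newton step. The even steps are then as above, and they pass the backtracking test because $-\varphi^2/3<-\varphi^2/6$.

For odd $k$, keep the same $Z^k$ and replace the operator by

$$
\mathcal B^k[U]=\nabla^2f(X^k)[U]+\mu_k\langle i\Delta^k,U\rangle\,i\Delta^k.
$$

The added term vanishes at $U=\Delta^k$, so it affects neither $m_k(Z^k)$, nor $\nabla m_k(Z^k)$, nor (B4). It shifts the scalar $\operatorname{Hess}m_k(X^k)$ by $\mu_k\langle\Delta^k,X^k\rangle^2$, where $\langle\Delta^k,X^k\rangle$ is near $-2$.

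Write $Z^k=e^{it}X^k$ with $t$ near $-\pi\operatorname{sign}\varphi$. We can choose a bounded sequence $\mu_k$ such that $\operatorname{Hess}m_k(X^k)=-F'(\varphi)/t>0$. The Newton step is then $t$, and it passes the backtracking test because $m_k(Z^k)\le-1\le\rho\,tF'(\varphi)$. These operators satisfy (A2) and (B4). They arise in [8, Algorithm 1] with memory length zero and a suitable choice of the initial approximations.

## 6. Conclusion

The convergence theory of the structured quasi-Newton method of [8] reduces to two elementary estimates. Inequality (3.3) gives global convergence. Inequality (3.8) bounds the trial step and leads to the q-superlinear rate. Beyond the inexact conditions, the subproblem solver matters only through the property $\Delta^k\to0$. This property is necessary and sufficient for the rate, and a positive curvature threshold in the modified CG method guarantees it.
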